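# A SHORT PROOF OF THE SVM–ELECTRIC NETWORK CORRESPONDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the theorem of Hirai, Murota and Rikitoku on the support vector machine (SVM) with the electric network kernel. The theorem says that the optimal solution is the current, and the decision function a potential, of an associated circuit. Both assertions, together with the uniqueness of the current, follow from completing one square, for soft and hard margins alike. No result of nonlinear network theory is assumed. Their formula for the resistance of a hypercube is also proved, by a parity count.

**Key words:** *support vector machine (SVM), electric network kernel, effective resistance, duality gap, hypercube*

**Mathematics Subject Classification:** *90C20, 90C90, 68T05*

## 1 Introduction

A support vector machine (SVM) learns a binary classifier by solving a convex quadratic program whose coefficients come from a kernel function [12]. When the data are vertices of a graph, the kernel should reflect the graph, and one would like to describe the classifier in terms of the graph as well.

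R. I. Kondor and J. Lafferty [8] obtained such kernels from diffusion. H. Hirai, K. Murota and M. Rikitoku [3] obtained one from effective resistances and called it the *electric network kernel*. Their main result [3, Theorem 3.6] identifies the SVM for this kernel with a circuit in which every training vertex carries a current-limited voltage source. Their sequel [4] builds classifiers directly on nonlinear networks. An electrostatic reading of SVM had been given earlier by S. Hochreiter, M. C. Mozer and K. Obermayer [5].

The proof in [3] first inverts the grounded admittance matrix and then treats the two assertions separately. For the current, it eliminates the edge variables by an auxiliary Lagrange multiplier computation and invokes the uniqueness theorem for nonlinear networks [6, Theorem 16.2]. For the potential, it matches the optimality criterion of SVM with that of a dual pair of network problems, quoting both.

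In this paper we replace the elimination and the three quoted results by a single identity, which is checked by expanding a square. The only fact needed about the kernel is proved by reciprocity, without inverting a matrix. The same identity shows that, conversely, every potential is a decision function.

The tools are classical. Writing a duality gap as a square goes back to W. Prager and J. L. Synge [10]. For networks with prescribed currents it appears in J. A. Kelner et al. [7, proof of Lemma 4.4]. Splitting a gap into one nonnegative term per circuit element is standard in monotropic programming [11]. The flow at which we evaluate the gap already occurs in the second half of the proof in [3]. Our contribution is the observation that this one evaluation proves the entire theorem.

Section 2 fixes the notation for SVM, and Section 3 proves the main theorem. Section 4, which is not needed for the main theorem, gives a counting proof of the hypercube formula [3, Theorem 5.1].

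## 2 Support Vector Machines

Let $K$ be a positive semidefinite kernel on a set $V$. Let $x_1,\dots,x_m\in V$ be distinct training points with labels $\eta_1,\dots,\eta_m\in\{\pm1\}$, and let $0<C\le+\infty$. We use the convention $(+\infty)\cdot0=0$ and write $t^+=\max\{0,t\}$. In the form used in [3], the training problem is

$$
\begin{aligned}
[\mathrm{SVM}]:\ \min_{u\in\mathbf R^m}\quad&\frac12\sum_{i,j=1}^m u_iu_jK(x_i,x_j)-\sum_{i=1}^m\eta_iu_i\\
\text{s.t.}\quad&\sum_{i=1}^m u_i=0,\qquad 0\le\eta_iu_i\le C\quad(i=1,\dots,m).
\end{aligned}
$$

Let $u^*$ be an optimal solution. Let $b^*\in\mathbf R$, $\lambda_i\ge0$ and $\mu_i\ge0$ be Lagrange multipliers at $u^*$ for the equation, the lower bounds and the upper bounds, with $\mu_i=0$ if $C=+\infty$. Multipliers exist at any minimizer of a differentiable function under linear constraints, and they are part of the definition of the *decision function*

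$$
f(x)=\sum_{i=1}^m u_i^*K(x,x_i)+b^*\qquad(x\in V).\tag{2.1}
$$

The conditions defining the multipliers are stationarity, $f(x_i)-\eta_i-\lambda_i\eta_i+\mu_i\eta_i=0$, and complementary slackness. As $\eta_i^2=1$, they read

$$
1-\eta_if(x_i)=\mu_i-\lambda_i,\qquad \lambda_i\eta_iu_i^*=0,\qquad \mu_i\eta_iu_i^*=C\mu_i.\tag{2.2}
$$

## 3 Electric Network Kernel and Its Properties

Let $(V,E)$ be a finite connected graph with resistances $r:E\to\mathbf R_{>0}$. Orient the edges arbitrarily, let $A$ be the vertex–edge incidence matrix, and put

$$
R=\operatorname{diag}(r(e)\mid e\in E),\qquad L=AR^{-1}A^\top .
$$

By connectivity, the null space of $A^\top$, and hence of $L$, consists of the constants. As $L$ is symmetric, its range consists of the vectors with sum zero. Write $\chi_x$ for the unit vector at $x$. The *resistance* between $x$ and $y$ is the voltage produced by a unit current:

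$$
D(x,y)=p(x)-p(y),\qquad\text{where } Lp=\chi_x-\chi_y.\tag{3.1}
$$

The *electric network kernel* with root $x_0\in V$ is

$$
K(x,y)=\tfrac12\{D(x,x_0)+D(y,x_0)-D(x,y)\}.\tag{3.2}
$$

We need one classical property of $K$ (compare [3, Proposition 3.2]).

**Proposition 3.1.** *For every $y\in V$ we have $LK(\cdot,y)=\chi_y-\chi_{x_0}$.*

*Proof.* Define $g_y$ by $Lg_y=\chi_y-\chi_{x_0}$ and $g_y(x_0)=0$. Symmetry of $L$ gives $g_x(y)=g_x^\top Lg_y=g_y(x)$. Taking $p=g_x$ and then $p=g_x-g_y$ in (3.1), we get

$$
D(x,x_0)=g_x(x),\qquad D(x,y)=g_x(x)+g_y(y)-2g_y(x).
$$

Thus $K(x,y)=g_y(x)$. □

In particular $K(x,y)=g_x^\top Lg_y$, so $K$ is positive semidefinite.

The circuit of [3] joins each $x_i$ to the earth through a source of voltage $\eta_i$, whose current $\xi_i$ is limited by $0\le\eta_i\xi_i\le C$. As in [3], an *electric current* of this circuit is an optimal solution of

$$
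\begin{aligned}
[\mathrm{FLOW}]:\ \min_{\zeta\in\mathbf R^E,\ \xi\in\mathbf R^m}\quad&\Phi(\zeta,\xi)=\frac12\zeta^\top R\zeta-\sum_{i=1}^m\eta_i\xi_i\\
\text{s.t.}\quad&A\zeta=\sum_{i=1}^m\xi_i\chi_{x_i},\quad\sum_{i=1}^m\xi_i=0,\quad0\le\eta_i\xi_i\le C\quad(i=1,\dots,m),
\end{aligned}
$$

and an *electric potential* is an optimal solution of

$$
[\mathrm{POT}]:\ \min_{p\in\mathbf R^V}\quad\Psi(p)=\frac12p^\top Lp+C\sum_{i=1}^m\bigl(1-\eta_ip(x_i)\bigr)^+ .
$$

We assume no relation between these two problems. The following is [3, Theorem 3.6], with the uniqueness of the current included.

**Theorem 3.2.** *Let $0<C\le+\infty$. Let $u^*$ be an optimal solution of* [SVM] *for the kernel* (3.2), *and let $f$ be its decision function* (2.1). *Put $\zeta^*=R^{-1}A^\top f$. Then $(\zeta^*,u^*)$ is the unique electric current, so that $u_i^*$ is the current entering $x_i$, and $f$ is an electric potential.*

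*Proof.* Let $(\zeta,\xi)$ be feasible for [FLOW], let $p\in\mathbf R^V$, and put $t_i=1-\eta_ip(x_i)$. Write $\|w\|^2=w^\top Rw$. Since $p^\top A\zeta=\sum_i\xi_ip(x_i)$, expanding the square verifies

$$
\Phi(\zeta,\xi)+\Psi(p)=\frac12\bigl\|\zeta-R^{-1}A^\top p\bigr\|^2+\sum_{i=1}^m\bigl(Ct_i^+-\eta_i\xi_it_i\bigr).\tag{3.3}
$$

Every term on the right is nonnegative, because $0\le\eta_i\xi_i\le C$.

Now take $(\zeta,\xi,p)=(\zeta^*,u^*,f)$. This choice is feasible, since Proposition 3.1 and $\sum_iu_i^*=0$ give

$$
A\zeta^*=Lf=\sum_iu_i^*(\chi_{x_i}-\chi_{x_0})=\sum_iu_i^*\chi_{x_i}.
$$

The square in (3.3) vanishes by the definition of $\zeta^*$. The other terms vanish too, since (2.2) gives

$$
\eta_iu_i^*t_i=\eta_iu_i^*(\mu_i-\lambda_i)=C\mu_i\ge Ct_i^+ .
$$

Thus $(\zeta^*,u^*,f)$ minimizes $\Phi+\Psi$, with value zero. As $\Phi$ and $\Psi$ share no variables, $(\zeta^*,u^*)$ solves [FLOW] and $f$ solves [POT].

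Any optimal $(\zeta,\xi)$ also satisfies $\Phi(\zeta,\xi)+\Psi(f)=0$. Then (3.3) forces $\zeta=\zeta^*$, and so $\xi_i=(A\zeta^*)(x_i)=u_i^*$. □

The equality case of (3.3) also describes all the potentials. The last assertion below recovers the remaining part of [3, Proposition 3.5].

**Corollary 3.3.** *The electric potentials are exactly the decision functions obtained from the possible multipliers $b^*$ at $u^*$. If $0<\eta_iu_i^*<C$ for some $i$, there is only one.*

*Proof.* One inclusion is Theorem 3.2. If $p$ solves [POT], every term on the right of (3.3) vanishes at $(\zeta^*,u^*,p)$. The square gives $A^\top(p-f)=0$, so $p=f+c$ for a constant $c$. The other terms show that (2.2) holds for $p$ with $\mu_i=t_i^+$ and $\lambda_i=(-t_i)^+$. Hence $b^*+c$ is a multiplier. If $0<\eta_iu_i^*<C$, then (2.2) forces $f(x_i)=\eta_i$, which determines $b^*$. □

## 4 SVM on Hypercubes

### 4.1 Formula for the Resistance

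To evaluate the kernel on binary data, one needs the resistances of the hypercube. We identify its vertices with the subsets of $\{1,\dots,N\}$, so that the neighbors of $x$ are the symmetric differences $x\triangle\{i\}$.

**Theorem 4.1 ([3, Theorem 5.1]).** *In the $N$-dimensional hypercube with unit resistances, two vertices at Hamming distance $d=|x\triangle y|$ satisfy*

$$
D(x,y)=\frac1{2^{N-2}}\sum_{\substack{1\le s\le d\\ s\text{ odd}}}\ \sum_{t=0}^{N-d}\frac1{2(s+t)}\binom ds\binom{N-d}t.\tag{4.1}
$$

**Remark 4.2.** In [3] this is derived by diagonalizing $L$ recursively and inverting a submatrix of the eigenvector matrix. A quicker route inserts the orthonormal eigenbasis of Walsh functions into the spectral formula for resistances [13]. N. Pippenger [9, Section 5] obtains a different expression for $D$ by symmetry and superposition; see also [1].

The proof below uses the superposition step of [9]. Its parity indicators are affine images of the Walsh functions (see [2]), so it is a reduction of the Fourier argument to a count. It reaches (4.1) directly, without an eigenbasis expansion or the spectral formula.

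### 4.2 Proof of Theorem 4.1

For a vertex $z$, call a set $S\subseteq\{1,\dots,N\}$ *odd* or *even* at $z$ according to the parity of $|S\cap z|$, and put

$$
h(z)=\sum_{S\text{ odd at }z}\frac1{|S|}.
$$

The parity of $S$ changes along exactly $|S|$ of the edges at $z$. Hence a nonempty $S$ contributes $+1$ to

$$
(Lh)(z)=\sum_{i=1}^N\bigl(h(z)-h(z\triangle\{i\})\bigr)
$$

if it is odd at $z$, and $-1$ if it is even. If $z=\emptyset$, all $2^N$ sets are even. Otherwise, toggling a fixed element of $z$ pairs the odd sets with the even ones. The empty set is even and contributes nothing, so

$$
Lh=\mathbf 1-2^N\chi_\emptyset ,
$$

where $\mathbf 1$ is the all-ones vector.

The maps $z\mapsto z\triangle x$ are automorphisms of the hypercube. Therefore

$$
p(z)=2^{-N}\bigl(h(z\triangle y)-h(z\triangle x)\bigr)
$$

satisfies $Lp=\chi_x-\chi_y$. By (3.1) and $h(\emptyset)=0$, we get $D(x,y)=2^{1-N}h(x\triangle y)$. Exactly $\binom ds\binom{N-d}t$ sets have $s$ elements inside $x\triangle y$ and $t$ outside it, which gives (4.1). □
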